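# Robust Distributed Averaging: A Time-Reversal Proof of a Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game of Khanafer and Başar in which an adversary breaks links of an averaging network and a designer reinforces them. Their main theorem asserts that the adversary does best by breaking the links that dissipate the most power. As Etesami showed, this is false in general, so it cannot be proved as stated. We give a short proof that it holds on $[0,T]$ if the same links strictly lead the ranking at every state reachable within time $2T$. This covers almost every initial state when $T$ is small, and the factor $2$ cannot be reduced. The proof rests on one exact identity and on the fact that the transpose of a transition matrix of the network is again a transition matrix. We also show that the saddle-point condition of Khanafer and Başar is insufficient as printed. We prove it with a corrected bound on the reinforcement, assuming that neighboring values stay apart on $[0,T]$ under all controls.

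## I. Introduction

In distributed averaging, each node of a network moves its value toward those of its neighbors, and in a connected network all values approach the initial mean [1]. Since many coordination and estimation schemes depend on this process, it is useful to know which links an attacker would remove to delay it, and which links a defender should strengthen.

Khanafer, Touri and Başar [2], [3] proposed an answer in electrical terms. In the form given by Khanafer and Başar [4, Theorem 1], an adversary who may break $\ell$ links should always break those of largest power dissipation, whatever the horizon and the designer's strategy. Their argument exchanges links on a short interval and then carries a Taylor expansion through the later intervals. Etesami [5, Appendix II] gave a counterexample on a three-node cycle and located the error. Optimal switching among consensus protocols has also been studied through the maximum principle (MP) [3], [6], which supplies necessary conditions.

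**We therefore do not prove [4, Theorem 1] at its stated strength, because that statement is false.** We prove its conclusion under an added hypothesis. Our results are the following.

- If the leading links are the same at all states reachable within time $2T$, then the potential-theoretic strategy is the unique best response on $[0,T]$. This holds for either player (Theorems 1 and 2). For almost every initial state, the hypothesis holds below an explicit horizon (Corollary 1).
- Without the hypothesis, the adversary's rule can fail on a network with two links, for any horizon (Proposition 1). The factor $2$ in Theorem 1 is the smallest possible (Proposition 2).
- The condition for a saddle-point equilibrium (SPE) in [4, Theorem 6] is not sufficient (Proposition 3). It becomes sufficient when $\gamma$ is replaced by $1/\gamma$ in its bound on the reinforcement, with its separation hypothesis understood to hold under all controls (Theorem 3).

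We make no claim about the first-mover strategies of [4, Theorems 2 and 4].

The identity we use is an instance of the exact cost-increment formula of optimal control [7], [8], whose discrete analogue is the performance difference lemma [9]. Composing a Markov transition with its time reversal is also a known device [10], and such symmetric products already occur in [4], where they are expanded to first order. The step we add is to read the product as a trajectory of the same network, run for at most twice as long. This removes the expansions, the partition of the horizon and the exchange argument. We know of no earlier valid optimality proof for these strategies.

Section II sets up the game. Section III treats best responses and their limits, Section IV treats saddle points, and Section V concludes. The Appendix proves Proposition 2.

### Notation and Terminology

Graphs are simple and undirected. For a link $e=e_{ij}$ and $y\in\mathbb R^n$, we write $y_e=y_i-y_j$. The orientation of $e$ is arbitrary and does not affect products $y_ez_e$. The all-ones vector is $\mathbf 1$, and transposition is denoted by $\top$. Controls are piecewise constant with finitely many switches, and we identify controls that differ at finitely many times. Theorem numbers in [4] refer to its arXiv version.

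## II. Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $n$ nodes, $m$ links and weights $a_e>0$. Fix $1\le\ell\le m$ and $b\ge0$. The adversary's actions are the vectors $u\in\{0,1\}^{\mathcal E}$, and the designer's are the vectors $v\in\{0,b\}^{\mathcal E}$, each with at most $\ell$ nonzero entries. The corresponding sets of controls on $[0,T]$ are $\mathcal U$ and $\mathcal V$. A *play* is a pair $(u,v)\in\mathcal U\times\mathcal V$.

The state obeys $\dot x=A(u(t),v(t))x$, $x(0)=x_0$, where the symmetric matrix $A(u,v)$ is defined by

$$
z^\top A(u,v)\,y=-\sum_{e\in\mathcal E}(1-u_e)(a_e+v_e)\,y_ez_e. \tag{1}
$$

The adversary maximizes, and the designer minimizes,

$$
J(u,v)=\frac12\int_0^Tk(s)\,\|x(s)-\bar x\|_2^2\,ds,\qquad \bar x=\frac1n\mathbf 1\mathbf 1^\top x_0,
$$

where $k$ is positive and integrable. Both players know all the data.

In the min–max problem, the adversary responds to a given $v$. In the max–min problem, the designer responds to a given $u$. He then chooses from the set $\mathcal V(u)$ of controls supported on the intact links $\mathcal E(u(t))=\{e:u_e(t)=0\}$.

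**Assumption 1.** There is a dwell time $\tau>0$: each player holds every action, except possibly the last, for at least $\tau$.

**Definition 1.** A play $(u^\star,v^\star)$ satisfying Assumption 1 is an SPE if $J(u,v^\star)\le J(u^\star,v^\star)\le J(u^\star,v)$ for all $u\in\mathcal U$ and $v\in\mathcal V$ satisfying Assumption 1.

**Remark 1.** (Dwell Time) Theorems 1 and 2 hold with or without Assumption 1, since the responses they give switch only when the opponent does. In [4], switches of different players must also be $\tau$ apart. We omit this requirement because a potential-theoretic response can itself violate it. Imposing it would affect neither the counterexamples nor Theorem 3.

Let $\mathcal R(\theta)$ be the set of states that the players can jointly reach from $x_0$ in time at most $\theta$, with no dwell time imposed. It is path connected, since trajectories join its points to $x_0$.

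Each matrix $\exp(hA(u,v))$, $h\ge0$, is doubly stochastic. Hence $\|x-\bar x\|_2^2=\|x\|_2^2-\|\bar x\|_2^2$ along every trajectory, and all node values stay between the smallest and largest entries of $x_0$. Let $D$ be the difference of these two entries, and put $\Delta=\ell b+\max_i\sum_{e\ni i}a_e$. Then $|\dot x_i|\le\Delta D$, so

$$
|y_e-(x_0)_e|\le2\Delta D\theta\qquad\text{for all }y\in\mathcal R(\theta),\ e\in\mathcal E. \tag{2}
$$

## III. Optimal Strategies

Both problems are solved by the following comparison of two plays.

**Lemma 1.** *Let the plays $(u,v)$ and $(u^\star,v^\star)$ have system matrices $A(t)$ and $A^\star(t)$. Let $x$ be the trajectory of the first and $P(s,t)$ the transition matrix of the second. For $0\le t\le s\le T$, put $z(s,t)=P(s,t)^\top P(s,t)\,x(t)$. Then*

$$
J(u^\star,v^\star)-J(u,v)=\int_0^Tk(s)\int_0^s z(s,t)^\top\big(A^\star(t)-A(t)\big)x(t)\,dt\,ds. \tag{3}
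$$

*Moreover, $z(s,t)$ is the state at time $2s-t$ of a trajectory from $x_0$. In particular, $z(s,t)\in\mathcal R(2T)$.*

*Proof.* Fix $s$ and let $\xi(t)=P(s,t)x(t)$. Then $\xi(s)=x(s)$, and $\xi(0)=x^\star(s)$ is the state under the second play. Between switches, $\dot\xi=P(s,t)(A-A^\star)x$. Integrating $\xi^\top\dot\xi$ gives

$$
\tfrac12\|x^\star(s)\|_2^2-\tfrac12\|x(s)\|_2^2=\int_0^s z^\top(A^\star-A)x\,dt.
$$

Multiplying by $k(s)$ and integrating yields (3).

Next, $P(s,t)$ is a product of symmetric matrices $\exp(h_iA_i)$, so its transpose is the same product in reverse order. Thus $z(s,t)$ is reached by following the first play on $[0,t]$, then the second on $[t,s]$, and then the actions of the second on $[t,s]$ in reverse order. ∎

The hypothesis that we add to [4] is the existence of a leading set, in the following sense.

**Definition 2.** Let $c_e>0$ be link weights and let $F\subseteq\mathcal E$. A set $S\subseteq F$ of size $\min\{\ell,|F|\}$ is *$c$-leading in $F$* if, for all $y\in\mathcal R(2T)$ and $e\in S$,

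$$
y_e\ne0\qquad\text{and}\qquad c_ey_e^2>c_fy_f^2\quad\text{for all }f\in F\setminus S. \tag{4}
$$

**Lemma 2.** *If $S$ is $c$-leading in $F$ and $y,z\in\mathcal R(2T)$, then $S$ is the unique maximizer of $\sum_{e\in S'}c_ey_ez_e$ over the sets $S'\subseteq F$ with $|S'|\le\ell$.*

*Proof.* For $e\in S$, the difference across $e$ never vanishes on the connected set $\mathcal R(2T)$, so $y_ez_e>0$. Multiplying the inequalities (4) for $y$ and $z$ and taking square roots gives $c_ey_ez_e>c_f|y_fz_f|$ for $f\in F\setminus S$. The terms indexed by $S$ are therefore positive and exceed all the others, while $|S'|\le|S|$. ∎

### A. The Min–Max Problem

The adversary's potential-theoretic strategy breaks, at each time $t$, the $\ell$ links with the largest dissipation $(a_e+v_e(t))\,x_e(t)^2$.

**Theorem 1.** *Fix $v\in\mathcal V$. Suppose that for each $t$ some set $S(t)$ is $(a+v(t))$-leading in $\mathcal E$. Then the potential-theoretic strategy $u^\star$ is the unique maximizer of $J(\cdot,v)$ over $\mathcal U$.*

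*Proof.* By (4), $u^\star$ breaks $S(t)$. This set is determined by $v(t)$, so $u^\star\in\mathcal U$. Let $u\in\mathcal U$ break $S'(t)$, and put $c=a+v(t)$. By (1), the inner integrand of (3) for the plays $(u,v)$ and $(u^\star,v)$ is

$$
\sum_{e\in S(t)}c_e\,x_e(t)\,z_e(s,t)-\sum_{e\in S'(t)}c_e\,x_e(t)\,z_e(s,t). \tag{5}
$$

Both $x(t)$ and $z(s,t)$ lie in $\mathcal R(2T)$. By Lemma 2, (5) is nonnegative, and it is positive whenever $S'(t)\ne S(t)$. ∎

### B. The Max–Min Problem

The designer's potential-theoretic strategy reinforces the $\ell$ intact links with the largest $x_e(t)^2$, or all intact links if fewer remain. The next result is the corresponding correction of [4, Theorem 3].

**Theorem 2.** *Fix $u\in\mathcal U$. Suppose that for each $t$ some set $S(t)$ is $\mathbf 1$-leading in $\mathcal E(u(t))$. Then the potential-theoretic strategy $v^\star$ is the unique minimizer of $J(u,\cdot)$ over $\mathcal V(u)$.*

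*Proof.* If $b=0$, the designer has only one control. Otherwise $v^\star$ reinforces $S(t)$, which is determined by $u(t)$. Let $v\in\mathcal V(u)$ reinforce $S'(t)$. The inner integrand of (3) for $(u,v)$ and $(u,v^\star)$ is $-b$ times (5) with $c=\mathbf 1$, and Lemma 2 applies as before. ∎

The hypotheses can be checked from $x_0$ alone when $T$ is small. Let $c$ range over $\mathbf 1$ and the finitely many vectors $a+v$. For each $c$, list the $m+1$ numbers

$$
0\quad\text{and}\quad\sqrt{c_e/\|c\|_\infty}\;|(x_0)_e|,\quad e\in\mathcal E.
$$

Let $g$ be the smallest distance between two entries of the same list.

**Corollary 1.** *For $x_0$ outside a finite union of hyperplanes, $g>0$. In that case the conclusions of Theorems 1 and 2 hold for every $T<g/(8\Delta D)$, every $k$, and every strategy of the opponent.*

*Proof.* If $g=0$, then $(x_0)_e=0$ for some $e$, or $\sqrt{c_e}(x_0)_e=\pm\sqrt{c_f}(x_0)_f$ for some $c$ and $e\ne f$. Each of these equations defines a hyperplane. If $g>0$, then by (2), replacing $x_0$ with $y\in\mathcal R(2T)$ moves each entry by at most $4\Delta DT<g/2$. Every list keeps its strict order, so the leading sets exist. ∎

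### C. Relation to the Maximum Principle

When the two plays in Lemma 1 coincide, $z(s,t)=P(s,t)^\top x(s)$. Differentiation then shows that

$$
p(t)=\int_t^Tk(s)\big(z(s,t)-\bar x\big)\,ds
$$

solves the costate equation $\dot p=-k(x-\bar x)-Ap$ with $p(T)=0$. The MP ranks links by $c_ex_ep_e$, where $c=a+v$ [3], while the potential-theoretic strategy ranks them by $c_ex_e^2$. Under the hypothesis of Theorem 1, Lemma 2 shows that the two rankings select the same links for $t<T$.

The expansion in [4] amounts to replacing $z(s,t)$ by $x(t)$. The resulting error depends on $s-t$, and it does not shrink when the partition of the horizon is refined.

### D. Two Illustrative Examples

The first example is a variant of Etesami's [5]. We use a path in place of his cycle, so that each trajectory involves a single exponential.

**Proposition 1.** *For every $T$, $k$ and $\tau$, there is an instance on three nodes in which the adversary's potential-theoretic strategy is constant, meets no ties, and is strictly worse than another constant strategy.*

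*Proof.* Take the path with $a_{12}=5$ and $a_{23}=1$. Let $\ell=1$, $v=0$ and $x_0=(0,1,1+q)^\top$, where $0<q<\sqrt5$. The initial dissipations are $5$ and $q^2$, so the potential-theoretic strategy $u^\star$ breaks $e_{12}$. Then $x_2-x_1$ increases and $x_3-x_2$ decays, so $u^\star$ never switches.

Let $u$ break $e_{23}$ throughout. A single intact link of weight $a$ and initial difference $d$ lowers $\|x\|_2^2$ by $\frac12d^2(1-\mathrm e^{-4as})$ in time $s$. Hence

$$
J(u,0)-J(u^\star,0)=\frac14\int_0^Tk(s)\Big[q^2(1-\mathrm e^{-4s})-(1-\mathrm e^{-20s})\Big]ds.
$$

Since $1-r^5<5(1-r)$ for $0<r<1$, this integral is positive at $q^2=5$. It is therefore positive for $q^2$ slightly below $5$. ∎

For a concrete case, $k=1$, $T=1$ and $q=2$ give a difference greater than $1/2$.

The second example shows that Theorem 1 must look as far ahead as $2T$.

**Proposition 2.** *For every $\theta\in[1,2)$, Theorem 1 becomes false if $\mathcal R(2T)$ is replaced by $\mathcal R(\theta T)$ in Definition 2.*

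*Proof.* The construction is given in the Appendix. ∎

## IV. A Sufficient Condition for the Existence of an SPE

As in [4], let $\epsilon>0$ satisfy $\gamma:=4\|x_0\|_\infty^2/\epsilon^2>1$, and suppose that

$$
|y_e|\ge\epsilon\qquad\text{for all }e\in\mathcal E,\ y\in\mathcal R(T). \tag{6}
$$

The separation hypothesis of [4] does not name the controls for which it must hold. We read it as applying to every play, which gives (6). Theorem 6 of [4] asserts that an SPE exists if, in addition, the weights are distinct, $a_e>\gamma a_f$ whenever $a_e>a_f$, and

$$
b\le\min_{e,f}|\gamma a_e-a_f|. \tag{7}
$$

**Proposition 3.** *These conditions do not imply that an SPE exists.*

*Proof.* Take the path with $a_{12}=1$ and $a_{23}=6$. Let $\ell=b=1$, $x_0=(-1,1,0)^\top$ and $\epsilon^2=4/5$. Then $\gamma=5$, the minimum in (7) is $1$, and (6) holds for small $T$ by (2). For $T<\tau$, Assumption 1 forces constant controls. The initial dissipation $W(u,v)=-x_0^\top A(u,v)x_0$ takes the following values.

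| | reinforce nothing | reinforce $e_{12}$ | reinforce $e_{23}$ |
|---|---|---|---|
| break nothing | 10 | 14 | 11 |
| break $e_{12}$ | 6 | 6 | 7 |
| break $e_{23}$ | 4 | 8 | 4 |

By (2) and (3),

$$
J(u^\star,v^\star)-J(u,v)=\big(W(u,v)-W(u^\star,v^\star)+O(T)\big)\int_0^Ts\,k(s)\,ds.
$$

For small $T$, an SPE would thus give an entry that is smallest in its column and largest in its row. The column minima are $4,6,4$ and the row maxima are $14,7,8$, so there is no such entry. ∎

The argument in [4] actually arrives at the quantity $a_e/\gamma-a_f$, which suggests that (7) should have $1/\gamma$ in place of $\gamma$. With that change, the conditions of [4] imply (8) below. The corrected statement holds without doubling the horizon.

**Theorem 3.** *Suppose that (6) holds, that the weights are distinct, and that*

$$
\gamma(a_f+b)\le a_e\qquad\text{whenever }a_f<a_e. \tag{8}
$$

*Let $u^\star$ break the set $H$ of the $\ell$ heaviest links at all times. Then $u^\star$ is a best response to every $v\in\mathcal V$. Under Assumption 1, there is a $v^\star\in\mathcal V(u^\star)$ such that $(u^\star,v^\star)$ is an SPE.*

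*Proof.* Scale $x_0$ and $\epsilon$ so that $2\|x_0\|_\infty=1$. Then $\gamma=\epsilon^{-2}$, and any two node values differ by at most $1$ in every reachable state.

Apply Lemma 1 to $(u,v)$ and $(u^\star,v)$. Fix $t\le s$, and write $y=x(t)$, $z=z(s,t)$ and $c=a+v$. We claim that

$$
y_ez_e\ge\epsilon^2\qquad\text{for all }e\in H. \tag{9}
$$

Given (9), condition (8) yields $c_ey_ez_e\ge a_e\epsilon^2\ge a_f+b\ge c_f|y_fz_f|$ for $e\in H$ and $f\notin H$. So (5), with $S(t)=H$, is nonnegative, and $u^\star$ is a best response.

To prove (9), orient $e$ so that $y_e>0$. Let $B$ be the set of links outside $H$ that share a node with $e$, and put $\delta=\int_t^s\sum_{f\in B}c_f(r)\,dr$. The trajectory from $y$ to $z$ keeps $H$ broken and runs through the designer's actions on $[t,s]$ twice. Hence

$$
z_e\ge y_e-2\delta. \tag{10}
$$

By (8), the link $f$ that lies $i$ places below $e$ in order of weight has $c_f\le\epsilon^{2i}a_e$. Summing the geometric series gives

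$$
a_e(s-t)\ge(\epsilon^{-2}-1)\,\delta. \tag{11}
$$

Now let $\eta$ be the trajectory on $[t,s]$ that starts at $y$, with the designer playing $v$ and the adversary breaking $H\setminus\{e\}$. It stays in $\mathcal R(T)$, so $\eta_e\ge\epsilon$ by (6) and continuity. Its derivative satisfies

$$
\dot\eta_e\le-2a_e\epsilon+\sigma\sum_{f\in B}c_f,\qquad
\sigma=\begin{cases}1,&\epsilon\le1/2,\\-\epsilon,&\epsilon>1/2.\end{cases}
$$

The first case uses only $|\eta_f|\le1$. In the second, no node has both a higher and a lower neighbor, since those neighbors would differ by at least $2\epsilon>1$. Every $f\in B$ then draws the ends of $e$ together, at rate at least $c_f\epsilon$.

Integrating over $[t,s]$ and using (11), we obtain

$$
y_e-\epsilon\ge(2/\epsilon-2\epsilon-\sigma)\,\delta.
$$

The coefficient of $\delta$ is at least $2$ in the first case and at least $1/\epsilon$ in the second. In both cases $2\delta\le(1+\epsilon)(y_e-\epsilon)$. Since $\epsilon\le y_e\le1$, (10) gives

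$$
y_ez_e\ge y_e^2-y_e(1+\epsilon)(y_e-\epsilon)\ge y_e^2-(y_e+\epsilon)(y_e-\epsilon)=\epsilon^2,
$$

which is (9).

Finally, under Assumption 1 the designer switches at most $T/\tau$ times. There are finitely many possible sequences of actions. For each of them, $J(u^\star,\cdot)$ is continuous on the compact set of permitted switching times, so a minimizer $v^\star$ exists. Setting $v^\star$ to zero on $H$ adds no switches and leaves $J(u^\star,v^\star)$ unchanged. Since $u^\star$ is a best response to this control, the pair is an SPE. ∎

## V. Conclusion

Potential-theoretic strategies are not optimal in general. They are the unique best responses when the leading links are the same at all states reachable within twice the horizon. The proof is short because the vector that determines the value of a link is itself a reachable state. The same identity gives an SPE under the separation condition (6) and the corrected weight condition (8). Our results do not describe optimal play when the evolution of the state changes the leading links.

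## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automat. Control*, vol. 49, no. 9, 2004.

[2] A. Khanafer, B. Touri, and T. Başar, "Robust distributed averaging in networks," arXiv:1303.2422.

[3] A. Khanafer, B. Touri, and T. Başar, "Robust distributed averaging on networks with adversarial intervention," in *Proc. IEEE Conf. Decision and Control*, 2013; arXiv:1304.0055.

[4] A. Khanafer and T. Başar, "Robust distributed averaging: When are potential-theoretic strategies optimal?" arXiv:1407.6075.

[5] S. R. Etesami, "Maximizing convergence time in network averaging dynamics subject to edge removal," arXiv:2009.05208.

[6] O. Ron, M. Margaliot, and M. S. Branicky, "Switching between linear consensus protocols: A variational approach," arXiv:1407.2399.

[7] N. Pogodaev and M. Staritsyn, "Super-duality and necessary optimality conditions of order 'infinity' in optimal control theory," arXiv:2502.01274.

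[8] R. Chertovskih, N. Pogodaev, M. Staritsyn, and A. P. Aguiar, "Exact cost-increment formula for optimal control of semilinear evolution equations," arXiv:2603.16383.

[9] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. Int. Conf. Machine Learning*, 2002.

[10] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, no. 1, 1991.

## Appendix

### Proof of Proposition 2

Choose $T$ with $\theta T<\ln2<2T$, and let $\ell=1$ and $b=0$. Join nodes $1$ and $2$ by a link $e$ of weight $N^{-1/2}$, and attach $N$ leaves to each of them by links of weight $1/N$. Node $1$ and the leaves of node $2$ start at $1$. All other nodes start at $-1$.

The following estimates hold as $N\to\infty$, uniformly over all controls and $t\in[0,2T]$. Each leaf moves by $O(1/N)$, and at most one link is broken. Hence

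$$
\dot x_1=-1-x_1+O(N^{-1/2}),\qquad\dot x_2=1-x_2+O(N^{-1/2}),
$$

and so

$$
x_e(t)=\varphi(t)+O(N^{-1/2}),\qquad\varphi(t)=4\mathrm e^{-t}-2. \tag{12}
$$

The function $\varphi$ is decreasing and vanishes at $\ln2$. On $\mathcal R(\theta T)$, the link $e$ therefore dissipates at least a positive constant times $N^{-1/2}$, while every other link dissipates at most $4/N$. For large $N$, the set $\{e\}$ satisfies (4) on $\mathcal R(\theta T)$, and the potential-theoretic strategy $u^\star$ breaks $e$ throughout.

Put $t_0=2T-\ln2\in(0,T)$. Let $u$ break nothing before $t_0$ and break $e$ afterwards. This control satisfies Assumption 1 for any $\tau\le t_0$. By Lemma 1, (12) also applies to $z(s,t)$, at time $2s-t$. Thus (3) gives

$$
\lim_{N\to\infty}N^{1/2}\big(J(u^\star,0)-J(u,0)\big)=\int_0^Tk(s)G(s)\,ds,\qquad
G(s)=\int_0^{\min\{s,t_0\}}\varphi(t)\,\varphi(2s-t)\,dt.
$$

For $t<t_0$ we have $t<\ln2<2T-t$, so $G(T)<0$. Since $G$ is continuous, the limit is negative for $k(s)=\mathrm e^{\lambda s}$ with $\lambda$ large. Fixing such a $\lambda$ and then taking $N$ large gives $J(u,0)>J(u^\star,0)$. ∎
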